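# Restarting the Dual Interior Primal Simplex Method: A Lower Bound for Homotopies of Small Degree and a Subexponential Path without Parallel Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parametric simplex method follows the optimal vertex while the objective function moves along a line segment. We study what is gained by restarting the method or by bending the segment. For all $k\ge1$ and $n\ge 52k$ we construct a linear program with at most $n$ variables and polynomial encoding length, together with a starting vertex, on which $2^{n/(52k)-2}$ pivots are needed by every nowhere vanishing piecewise polynomial homotopy of the objective of total degree less than $2k$. The same bound holds for any $k$ runs of the dual interior primal simplex (DIPS) method. For homotopies, the exponent is optimal up to a factor $O(\log k)$ unless polytopes can have superlinear diameter.

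Restarts nevertheless help. On every bounded nondegenerate program with $m$ equations and a generic objective, they reduce the number of pivots to $(4m)^{3\sqrt m}$ while preserving the cone property of the DIPS method. In particular, no two edges of the path are parallel. For each fixed $\epsilon>0$, a constant number of runs suffices for $O(2^{\epsilon m})$ pivots. The restarts are found by solving auxiliary linear programs.

## 1. Introduction.

Let $A$ be an $m\times n$ matrix with columns $A_j$, and consider the pair

$$
\begin{array}{llll}
P & \text{maximize } c^Tx & \text{subject to} & Ax=b,\ x\ge 0,\\
D & \text{minimize } b^Ty & \text{subject to} & A^Ty\ge c .
\end{array}
$$

We write $X$ for the feasible region of $P$ and $\nu=n-m$. The following assumptions are in force throughout.

**Assumption 1** $\operatorname{rank}A=m\ge1$, $\nu\ge2$, and $X$ is nonempty and bounded.

**Assumption 2** Every basic feasible solution of $P$ is nondegenerate.

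**Assumption 3** The function $c^Tx$ is not constant on any edge of $X$.

Tamura, Takehara, Fukuda, Fujishige and Kojima [13] proposed to steer the primal simplex method by a point in the interior of the dual region. Their DIPS method lets an inscribed ball shrink and sink to the dual optimum, and reads a primal basis off the constraints that the ball touches. They showed that this is a parametric simplex method, a family that goes back to Gass and Saaty [6].

They also established two further facts. First, the path has the *cone property*: at each of its vertices, the cone spanned by the past edges meets the cone spanned by the future edges only at the origin. Hence no two edges are parallel, a statement that they attribute to Tomizawa. Second, a modification of the method can start from any primal vertex and any dual interior point. The method can therefore be *restarted* at will.

A single run can be exponentially long (Murty [11], Goldfarb [7]), and a better auxiliary objective does not repair this. Black [1] constructed a starting vertex from which every run is exponentially long. Black and Xue [2] did the same for all coherent paths from the minimum to the maximum, with $2^{\Omega(\sqrt n)}$ pivots. These results concern one straight segment in the space of objectives. Positive results often use several; the short paths of Dadush and Hähnle [4], for example, come from three segments.

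With a restart after every pivot one can follow any improving path, and paths of quasi-polynomial length exist in the graph of every polytope (Kalai and Kleitman [9]). We ask how many restarts, or how much bending, are needed to escape the exponential bounds. We also ask whether the cone property can survive the escape. Our results are as follows.

(a) There are programs of polynomial encoding length, each with a starting vertex, on which any $k$ runs, and any nowhere vanishing piecewise polynomial homotopy of total degree less than $2k$, need $2^{\Omega(n/k)}$ pivots (Corollary 5). Thus $\Omega(n/\log n)$ restarts are necessary for polynomially many pivots.

(b) For homotopies, the exponent in (a) cannot be improved by more than a factor $O(\log k)$ without producing polytopes of superlinear diameter (Theorem 6). The best published lower bounds on the diameter are linear; see [2].

(c) From every starting vertex there is an improving path to the optimum that has the cone property and at most $(4m)^{3\sqrt m}$ edges. On combinatorial cubes the bound is $4m^6$ (Theorem 7).

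(d) For every $\epsilon>0$, a number of runs depending only on $\epsilon$ suffices for $O(2^{\epsilon m})$ pivots, again with the cone property (Corollary 8).

The bound (a) has a geometric reason. Our polytopes force the objective to spiral into its final position, crossing a fixed quadric once for each layer of the construction. A curve of small degree cannot do this. Since the data have polynomial size, (a) also gives a negative answer, even when $n^{1-\epsilon}$ restarts are allowed, to Black's question whether some shadow rule is weakly polynomial [1, Open Problem 3.4].

The method behind (c) uses parametric optima as a map for finding shortcuts. It takes polynomial time per pivot, but only by solving linear programs. It is thus a result about paths and does not give a faster way to solve $P$.

Several ingredients are borrowed. Doubling the number of pivots with each new group of variables goes back to Klee and Minty [10]. Hiding the target in a thin normal cone is Black's device [1], and combining differently oriented hard pieces is an idea of Black and Xue [2]. The counting in Section 4 follows Kalai's subexponential bounds for the diameter and height of polyhedra [8], which do not address the cone property.

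Section 2 expresses restarts as homotopies. Section 3 proves (a) and (b), and Section 4 proves (c) and (d).

## 2. Restarts as Homotopies.

We identify objective functions that differ by a constant on $X$, so that they form a space of dimension $\nu$. The *normal cone* $N(x)$ of a vertex $x$ consists of the objectives that $x$ maximizes. By Assumption 2 these cones are simplicial. Together with their faces they form the *normal fan*.

A *homotopy* is a continuous curve $\gamma(\tau)$, $0\le\tau\le1$, of nonzero objectives. An edge path $x^0,\dots,x^L$ *follows* $\gamma$ if there are numbers $0=\tau_0\le\tau_1\le\dots\le\tau_{L+1}=1$ such that

$$\gamma(\tau)\in N(x^l)\qquad(\tau_l\le\tau\le\tau_{l+1},\ \ 0\le l\le L).$$

The path need not be improving, and ties may be broken in any way. We say that $\gamma$ has *degree at most $\kappa$* if it consists of polynomial pieces of degrees at most $\kappa_1,\kappa_2,\dots$, where $\kappa_i\ge1$ and $\sum\kappa_i\le\kappa$. A polygonal curve with $\kappa$ segments is an example.

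We recall the modified DIPS method [13, Section 4]. Take a vertex with basis $B$ and a vector $y$ with $A^Ty>c$. Such a $y$ exists because $X$ is bounded. Choose $d$ so that

$$d_i=A_i^Ty-c_i\quad(i\in B),\qquad 0<d_j<A_j^Ty-c_j\quad(j\notin B).\tag{2.1}$$

The method follows the objective $c+rd$ as $r$ decreases from 1 to 0. An initial part of such a path is called a *run*. We require that the objective not vanish during a run, which is automatic under the dual nondegeneracy assumption of [13]. A restart begins a new run at the current vertex, with new $y$ and $d$.

**Lemma 1** *The runs from a vertex $x$ are exactly the paths from $x$ that follow an initial part of a segment from an interior point of $N(x)$ to $c$. A concatenation of $k$ runs follows a homotopy of degree at most $2k-1$.*

*Proof.* Put $\sigma=A^Ty-c-d$. It vanishes on $B$ and is positive elsewhere, and

$$c+rd=(1-r)c-r\sigma+rA^Ty.$$

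The last term is constant on $X$. The vectors $-\sigma$ with this sign pattern represent exactly the interior points of $N(x)$. Multiplying $\sigma$ by a positive number does not change the path, and a small enough multiple satisfies (2.1). This proves the first assertion.

The last objective of one run and the first objective of the next are nonzero points of the same pointed cone. Joining them by a segment inside that cone proves the second assertion. □

A real function *changes sign $k$ times* if it takes strictly alternating signs at $k+1$ successive points.

**Lemma 2** *If $\gamma$ has degree at most $\kappa$ and $q$ is a quadratic form, then $q(\gamma(\tau))$ changes sign at most $2\kappa$ times.*

*Proof.* On the $i$th piece, $q(\gamma(\tau))$ vanishes identically or has at most $2\kappa_i$ zeros. Its zero set therefore has at most $2\kappa$ connected components. A whole component lies between any two points of opposite sign. □

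## 3. A Lower Bound for Homotopies of Small Degree.

In this section we work with simple polytopes $Q=\{u\in R^\nu\mid a_j^Tu\le\beta_j \text{ for all } j\}$. Passing to the slack variables gives a problem of the form $P$, with one variable for each inequality.

Fix an integer $t\ge1$ and let $\nu=4t+1$. Index the coordinates by $\{0\}\cup I\cup J$, where $|I|=|J|=2t$, and define

$$q(\gamma)=\sum_{i\in I}(\gamma_i-\gamma_0)^2-\sum_{i\in J}(\gamma_i-\gamma_0)^2 .$$

**Theorem 3** *For all integers $t,k\ge1$ there is a simple polytope $Q\subset R^{4t+1}$, with vertices $v$ and $v^*$, having the following properties.*

(a) *$Q$ is defined by at most $13t(k+1)$ inequalities whose encoding length is polynomial in $t$ and $k$.*

(b) *If a path from $v$ to $v^*$ follows a homotopy along which $q$ changes sign fewer than $k$ times, then it has at least $2^{t-1}$ edges.*

We use two operations. Each keeps the polytope simple and refines its normal fan.

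**Truncation.** Every $\gamma$ has a unique expression $\gamma=\sum\lambda_ja_j$ in which $\lambda\ge0$ and the $a_j$ with $\lambda_j>0$ generate a cone of the fan. We call the $\lambda_j$ the *multipliers* of $\gamma$. They depend continuously on $\gamma$.

Let $S$ index the generators of a cone of dimension at least two, and choose weights $\omega_j>0$ for $j\in S$. Cut off the corresponding face of $Q$ by a sufficiently shallow inequality with normal $\sum_{j\in S}\omega_ja_j$. The fan undergoes a stellar subdivision [5]. An old cone survives if and only if its index set does not contain $S$. The new normal receives the multiplier $\mu$, and the multipliers in $S$ decrease:

$$\mu=\min_{j\in S}\lambda_j/\omega_j,\qquad \lambda_j\ \longmapsto\ \lambda_j-\omega_j\mu\quad(j\in S).\tag{3.1}$$

All other multipliers stay the same.

**Capping.** Let $a'_1,\dots,a'_\nu$ be linearly independent vectors in the interior of the normal cone of a vertex $w$. Choose an interior point $w'$ of $Q$ close to $w$, and add the $\nu$ inequalities $a_i'^Tu\le a_i'^Tw'$.

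If $w'$ is close enough, these inequalities are strict at all other vertices, whose normal cones are therefore unchanged. So only $N(w)$ is subdivided. The point $w'$ becomes a vertex whose normal cone is generated by the $a_i'$. The new right-hand sides range over an open subset of $R^\nu$, so a generic choice of $w'$ keeps the polytope simple.

We next describe one layer of the construction. Let $K$ be a maximal cone of the fan, with generators indexed by $\{0\}\cup I\cup J$. We describe a point of $K$ by its coordinate vector $\lambda$ with respect to these generators, and write $\mathbf 1$ for the vector of ones. Name the elements of $J$ as $f_1,g_1,\dots,f_t,g_t$, and put

$$\Pi_0=\{0\}\cup I,\qquad \Pi_s=\{f_s,g_s\},\qquad M=20t,\qquad \varepsilon=1/(600t^2).$$

*Step 0.* Truncate $\Pi_0$ with weights $\omega_0=1$ and $\omega_i=1-\varepsilon$ for $i\in I$.

*Step $s$, for $s=1,\dots,t$.* For each $i\in\Pi_{s-1}$ in turn, truncate $\{f_s,i\}$ with weights $M$ and $1$. Then truncate $\{f_s,g_s\}$ with weights $1$ and $4$.

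None of these sets contains an earlier one, so each still indexes a cone when its turn comes. There are $5t$ truncations in all.

Let $z_s$ be the sum of the multipliers in $\Pi_s$ at the end of Step $s$. The multipliers of $f_s$ and $g_s$ are untouched before Step $s$. By (3.1), the first part of that step reduces the multiplier of $f_s$ to

$$\phi_s=(\lambda_{f_s}-Mz_{s-1})^+ .\tag{3.2}$$

At the end of the step, the multipliers of $f_s$ and $g_s$ are

$$F_s=(\phi_s-\lambda_{g_s}/4)^+,\qquad G_s=(\lambda_{g_s}-4\phi_s)^+ .\tag{3.3}$$

Thus $z_s=F_s+G_s$ and $F_sG_s=0$.

**Lemma 4** *After these truncations the following hold.*

(a) *The point $\lambda=\mathbf 1$ lies in the interior of a maximal cone.*

(b) *Let $\lambda(\tau)$, $0\le\tau\le1$, be a continuous curve with $\sum_i\lambda_i=\nu$ and $\|\lambda-\mathbf 1\|_\infty\le1/3$ throughout. Suppose that*

$$\|\lambda(0)-\mathbf 1\|_\infty=1/3,\qquad q(\lambda(0))\ge0,\qquad \|\lambda(1)-\mathbf 1\|_\infty\le\varepsilon .$$

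*Then there are $2^{t-1}+1$ successive points on the curve such that no two consecutive ones lie in a common cone of the fan.*

*Proof.* We begin with (b). All coordinates lie in $[2/3,4/3]$, so (3.3) gives

$$\phi_s=0\ \Rightarrow\ G_s\ge 2/3,\qquad\qquad \phi_s\ge2/3\ \Rightarrow\ F_s\ge1/3 .\tag{3.4}$$

Let $\mu$ be the minimum in Step 0, and let $\rho_i=\lambda_i-\omega_i\mu$ for $i\in\Pi_0$. Then $\rho_i\ge0$ and $z_0=\sum\rho_i$.

Consider $\tau=0$. The deviations $\lambda_i-1$ sum to zero, and one of them has absolute value $1/3$. Hence $|\lambda_i-\lambda_0|\ge1/6$ for some $i$. Since $q\ge0$, we get $\sum_{i\in I}(\lambda_i-\lambda_0)^2\ge1/72$. Some $i\in I$ therefore satisfies $|\lambda_i-\lambda_0|\ge1/(12t)$. As $\mu\le\lambda_0\le4/3$,

$$z_0\ \ge\ |\rho_i-\rho_0|\ =\ |\lambda_i-\lambda_0+\varepsilon\mu|\ \ge\ \frac1{12t}-\frac{4\varepsilon}3 .$$

It follows that $Mz_0\ge4/3$, so $\phi_1=0$ at $\tau=0$.

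Consider $\tau=1$. Here $\mu\ge1-\varepsilon$, so $\rho_i\le1+\varepsilon-(1-\varepsilon)^2\le3\varepsilon$. Thus $z_0\le9t\varepsilon$ and

$$\phi_1\ \ge\ 1-\varepsilon-180t^2\varepsilon\ \ge\ 2/3 .\tag{3.5}$$

We claim that for each $s$ there are $2^{s-1}+1$ successive times at which, alternately, $G_s\ge1/3$ and $F_s\ge1/3$. For $s=1$ the times 0 and 1 serve, by (3.4).

Suppose that the claim holds for some $s<t$. At each of its times $Mz_s\ge4/3$, so $\phi_{s+1}=0$. Between two consecutive times the continuous function $F_s-G_s$ has a zero. At such a zero $F_s=G_s=0$, because $F_sG_s=0$, and hence $\phi_{s+1}=\lambda_{f_{s+1}}\ge2/3$. By (3.4), the old times together with one such zero in each gap prove the claim for $s+1$.

After the last truncation, no cone has both $f_t$ and $g_t$ among its generators. A point with $F_t>0$ and a point with $G_t>0$ thus lie in no common cone. This proves (b).

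For (a), we show that $\mathbf 1$ still has $\nu$ positive multipliers. By (3.1), their number changes only if the minimum $\mu$ is positive and attained more than once.

In Step 0 the minimum is attained only at index 0. In Step 1 the multipliers in $\Pi_0$ are at most $\varepsilon$, while that of $f_1$ stays at least $2/3$ until the last truncation of the step, as in (3.5). Since $2/(3M)>\varepsilon$ and $2/3>1/4$, there is no tie, and $F_1\ge1/3$.

In a later Step $s$, one multiplier in $\Pi_{s-1}$ is zero and the other is at least $1/3>1/M$. So there is no tie, and $\phi_s=0$. The last truncation of the step then has $\mu=0$ and leaves $G_s=1$. This proves (a). □

The *mirror image* of the layer is obtained by exchanging $I$ and $J$. Lemma 4 holds for it with $-q$ in place of $q$.

*Proof of Theorem 3.* Let $e_i$ denote the unit vectors. Choose $0<\eta\le\varepsilon/\nu$ so small that the $\nu$ coordinate vectors $\eta e_i+(1-\eta)\mathbf 1/\nu$ lie in the interior of the cone in Lemma 4(a). By symmetry, the same $\eta$ works for the mirror image. The generators of that cone have encoding length polynomial in $t$, so $\eta$ can be chosen with polynomial encoding length too.

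For $j=0,\dots,k+1$, let $K_j$ be the cone generated by

$$a_i^{(j)}=\eta^je_i+(1-\eta^j)\mathbf 1/\nu\qquad(i\in\{0\}\cup I\cup J).$$

With respect to the generators of $K_j$, those of $K_{j+1}$ have the coordinate vectors $\eta e_i+(1-\eta)\mathbf 1/\nu$. If $\gamma$ has coordinate sum $\nu$, then so does its coordinate vector $\lambda$ with respect to $K_j$, and

$$\gamma-\mathbf 1=\eta^j(\lambda-\mathbf 1),\qquad q(\gamma)=\eta^{2j}q(\lambda).\tag{3.6}$$

Start with the simplex $\{u\mid u\le0,\ -\mathbf 1^Tu\le1\}$, whose fan contains $K_0$. For $j=0,\dots,k$, apply the layer to $K_j$ if $j$ is even, and its mirror image if $j$ is odd. After each layer, use capping to make $K_{j+1}$ a cone of the fan.

Let $Q$ be the resulting polytope. Let $v^*$ be the vertex with normal cone $K_{k+1}$, and let $v$ be any vertex on the facet with normal $-\mathbf 1$. The final fan refines that of the simplex, so $N(v)$ does not meet the interior of $K_0$.

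The number of inequalities is

$$4t+2+(k+1)(9t+1)\ \le\ 13t(k+1).$$

All normals have encoding length polynomial in $t$ and $k$. A right-hand side $\beta$ produces the same fan if and only if, for each maximal cone, the point defined by its $\nu$ equations satisfies all other inequalities strictly. This is a solvable system of strict homogeneous linear inequalities in $\beta$, each of polynomial encoding length.

By scaling, we may require a slack of at least 1 in each of them. A solvable rational system has a solution whose size is polynomial in the number of variables and the size of the largest inequality [12, Section 10.2]. Taking such a $\beta$ proves (a).

To prove (b), let a path from $v$ to $v^*$ with $L$ edges follow a homotopy $\gamma$. Define the open cones

$$W_j=\Big\{\gamma\ \Big|\ \mathbf 1^T\gamma>0,\ \ \Big\|\frac{\nu\gamma}{\mathbf 1^T\gamma}-\mathbf 1\Big\|_\infty<\frac{\eta^j}3\Big\}\qquad(0\le j\le k).$$

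We have $\gamma(0)\notin W_0$. Also $\gamma(1)\in K_{j+1}\setminus\{0\}\subset W_j$ for every $j$, because $\nu\eta\le\varepsilon$.

Let $\theta_j$ be the last time at which $\gamma\notin W_j$. Then $\gamma(\theta_j)$ is a nonzero boundary point of $W_j$. The nonzero points of the closure of $W_{j+1}$ lie in $W_j$, so $\theta_0<\theta_1<\dots<\theta_k$.

Since $q$ changes sign fewer than $k$ times, some $j$ satisfies $(-1)^jq(\gamma(\theta_j))\ge0$. Rescale $\gamma$ on $[\theta_j,1]$ to have coordinate sum $\nu$, and express it in the coordinates of $K_j$. By (3.6) and $\nu\eta\le\varepsilon$, this curve satisfies the hypotheses of Lemma 4(b) for the $j$th layer.

We obtain $2^{t-1}+1$ successive times such that consecutive objectives lie in no common cone of the fan at that stage. They lie in no common cone of the final fan either, since it is a refinement. The path must pivot between any two consecutive times, so $L\ge2^{t-1}$. □

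**Corollary 5** *For all integers $k\ge1$ and $n\ge52k$ there is a problem $P$ with at most $n$ variables and encoding length polynomial in $n$, satisfying Assumptions 1–3, with a starting vertex that has the following property. Every path from it to the optimum that follows a homotopy of degree at most $2k-1$ has at least*

$$2^{\,n/(52k)-2}$$

*edges. In particular, this holds for every concatenation of at most $k$ runs.*

*Proof.* Apply Theorem 3 with $t=\lfloor n/(52k)\rfloor$ and with $4k-1$ in place of $k$. As the objective take $\mathbf 1+(\xi,\xi^2,\dots,\xi^\nu)$. Edge directions have polynomial encoding length. Hence a small $\xi>0$ of polynomial encoding length makes this objective nonconstant on every edge and maximal at $v^*$. Now use Lemmas 1 and 2. □

The parameters $t$ and $k$ in Theorem 3 are independent. So for any fixed polynomial $\pi$, even $\pi(\nu)$ restarts leave $2^{\Omega(\nu)}$ pivots on some programs of size polynomial in $\nu$.

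We close the section by showing that little room is left in the exponent.

**Theorem 6** *Let two vertices of a simple polytope with $n$ facets and dimension at least two be at distance $\ell\ge1$. For every $k\ge1$, they are joined by a path that follows a homotopy of degree at most $2k-1$ and has at most*

$$k\sum_{i\le\lceil\ell/k\rceil}\binom ni$$

*edges. If $\ell=O(n)$ and $2\le k\le n$, this is $2^{O((n/k)\log k)}$.*

*Proof.* Cut a shortest path into at most $k$ pieces, each with at most $\lceil\ell/k\rceil$ edges. Each edge leaves only one facet, so each piece lies in a face $F$ of dimension $p\le\lceil\ell/k\rceil$. This face has at most $\binom np$ vertices.

Choose generic objectives that are maximized on $F$ at the two ends of the piece. Add to both a large multiple of an objective whose optimal face is $F$. The segment between the resulting objectives avoids zero, and it is followed by a path in $F$ without repeated vertices.

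Join consecutive segments inside the normal cone of their common vertex. The last assertion follows from the bound $\sum_{i\le h}\binom ni\le(3n/h)^h$ for $1\le h\le n$, and from the bound $2^n$ otherwise. □

## 4. A Modification with Shortcuts.

Fix a starting vertex $x^1$ and a vector $d$ as in (2.1). We add one assumption.

**Assumption 4** For no $r\in[0,1]$ is $c+rd$ constant on two edges that have a common vertex.

Almost every $d$ in (2.1) satisfies it. Indeed, a violation by edge directions $g$ and $g'$ makes $d$ orthogonal to $(c^Tg)g'-(c^Tg')g$. This vector is nonzero by Assumption 3, and the choices in (2.1) fill an open set of objectives.

The *critical value* of an edge with direction $g$ is the solution $r$ of $(c+rd)^Tg=0$, if there is one. Choose a grid $1>r_0>r_1>\dots>r_T>0$ of noncritical values such that

- each interval $(r_i,r_{i-1})$ contains at most one critical value, and
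- the intervals $(0,r_T)$ and $(r_0,1)$ contain none.

For rational data, all critical values have polynomial encoding length. We may then use the odd multiples of $2^{-\ell}$ in $(0,1)$, with $\ell$ polynomial in the input size. The grid is never listed explicitly.

For a face $F$ of $X$, let $x_F(i)$ be the unique maximizer of $c+r_id$ on $F$. Two facts will be used.

First, optimality passes to subfaces:

$$x_F(i)\in F'\subseteq F\quad\Longrightarrow\quad x_{F'}(i)=x_F(i).\tag{4.1}$$

Second, by Assumption 4, the vertices $x_F(i-1)$ and $x_F(i)$ are equal or adjacent. In the latter case the edge $g=x_F(i)-x_F(i-1)$ satisfies $(c+r_id)^Tg>0>(c+r_{i-1}d)^Tg$. Hence

$$d^Tg<0<c^Tg,\quad\text{and the critical value of } g \text{ lies in }(r_i,r_{i-1}).\tag{4.2}$$

The idea is now simple. If two points of the parametric path share many facets, we can travel between them along the parametric path of the smaller face that those facets define.

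Fix a number $h\ge0$. For grid indices $a\le b$, the following procedure $\mathrm{Walk}(F,a,b)$ moves from $x_F(a)$ to $x_F(b)$. Let $p$ be the dimension of $F$ and $f$ its number of facets.

*Step 1.* If $p\le h$, follow the parametric path of $F$ from $x_F(a)$ to $x_F(b)$ and return. Otherwise put $s=\lceil p^2/(2f)\rceil$, and note that $1\le s\le p$. Call two indices $i,i'$ *close* if $x_F(i)$ and $x_F(i')$ lie on at least $s$ common facets of $F$.

*Step 2.* Begin with $a$ as the only *center*. Call an index *covered* if it is close to a center. While $b$ is not covered, do the following. Bisect between the largest center and $b$ to find an index $i$ that is not covered while $i-1$ is. Make $i$ a new center, and take as its *parent* an earlier center close to $i-1$.

*Step 3.* Start from a center close to $b$ and trace the parents back to $a$. This gives centers $a=j_1<\dots<j_w\le b$. Put $j_{w+1}=b+1$. Then $j_l$ is close to $j_{l+1}-1$ for every $l\le w$.

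*Step 4.* For $l=1,\dots,w$, choose $s$ facets of $F$ that contain both $x_F(j_l)$ and $x_F(j_{l+1}-1)$, and let $F_l$ be their intersection. Call $\mathrm{Walk}(F_l,j_l,j_{l+1}-1)$. If $l<w$, then pivot from $x_F(j_{l+1}-1)$ to $x_F(j_{l+1})$.

By (4.1), the calls and pivots in Step 4 fit together. Each *joining pivot* in Step 4 really moves, because one of its ends was covered and the other was not.

The *shortcut method* is the call $\mathrm{Walk}(F_0,0,T)$, where $F_0$ is the smallest face containing $x^1$ and the optimal vertex. At most $2m$ variables are not identically zero on $F_0$. So $F_0$ and all its faces satisfy $p\le m$ and $f\le2m$.

**Theorem 7** *Under Assumptions 1–4, the shortcut method produces a path from $x^1$ to the optimum with the following properties.*

(a) *The objective increases strictly, and the path has the cone property. In particular, no two edges are parallel.*

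(b) *For $h=0$, it has at most $(4m)^{3\sqrt m}$ edges.*

(c) *For $h=0$, it has at most $2\rho\,m^{2\rho\ln(2\rho)}$ edges if every face of $X$ of dimension $p\ge1$ has at most $\rho p$ facets. For a combinatorial cube this is at most $4m^6$.*

(d) *For $h=\delta m$ with $0<\delta\le1$, put $R=\lfloor4/\delta\rfloor!$. The path consists of fewer than $2R$ runs and has at most $R\,(6/\delta)^{\delta m}$ edges.*

(e) *For rational data, the method is deterministic and takes polynomial time per pivot.*

*Proof.* (a) Every pivot has the form (4.2), and each grid interval is used at most once, in order. So the edges $g_1,\dots,g_L$ are improving, and their critical values satisfy $r^{(1)}>\dots>r^{(L)}$. For any $r$,

$$(c+rd)^Tg_l=(r-r^{(l)})\,d^Tg_l .$$

If $r^{(i+1)}<r<r^{(i)}$, this is positive for $l\le i$ and negative for $l>i$. The two cones therefore meet only at the origin. Parallel edges would have the same critical value, so there are none.

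For the remaining parts we bound the number $W$ of centers in one call, using the counting argument of Corrádi [3]. Each center gives a vertex on exactly $p$ of the $f$ facets of $F$. No two centers are close, so any two of these vertices share fewer than $p^2/(2f)$ facets. Let $n_j$ count the centers whose vertex lies on the $j$th facet. By the Cauchy–Schwarz inequality,

$$\frac{(Wp)^2}f\ \le\ \sum_jn_j^2\ \le\ Wp+\frac{W^2p^2}{2f}.$$

Thus Step 2 terminates, and

$$w\ \le\ W\ \le\ 2f/p\ \le\ 4m/p.\tag{4.3}$$

The faces in the recursive calls have dimension

$$p'=p-s\ \le\ p\Big(1-\frac p{2f}\Big)\ \le\ p\Big(1-\frac p{4m}\Big).\tag{4.4}$$

If $p'>0$, this implies $4m/p'\ge4m/p+1$. So the integers $\lfloor4m/p\rfloor$ increase strictly along every branch of the recursion.

The number of leaves of the recursion is at most the largest product of the numbers $w$ along a branch. The number of joining pivots is one less than the number of leaves.

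(b) For $h=0$ the leaves contain no pivots. On a branch, the calls with $p>2\sqrt m$ contribute a factor of at most $\lfloor2\sqrt m\rfloor!\le(4m)^{\sqrt m}$. There are at most $2\sqrt m$ further calls with $p\ge1$, each contributing at most $4m$. The product is at most $(4m)^{3\sqrt m}$.

(c) Here (4.3) gives $w\le2\rho$, and (4.4) gives $p'\le p(1-1/(2\rho))$. A branch thus contains at most $1+2\rho\ln m$ calls with $p\ge1$, which yields the bound. For a cube, $\rho=2$.

(d) Every call that is not a leaf has $4m/p<4/\delta$, so there are at most $R$ leaves. A leaf has dimension $p\le\delta m$, and its face has at most $\binom{m+p}p\le(6/\delta)^{\delta m}$ vertices. This bounds the number of edges.

It remains to show that each leaf and each joining pivot is a run. Each is a part of the parametric path of some face $F$, say for $r_b\le r\le r_a$. Let $\chi$ be the indicator vector of the variables that vanish on $F$. For large $H$ and all $r$ in this range, the maximizers of $c+r(d-H\chi)$ on $X$ are exactly the maximizers of $c+rd$ on $F$. These objectives form an initial part of a segment from an interior point of $N(x_F(a))$ to $c$. Lemma 1 applies.

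(e) The face $F_0$, the facets of a face, and each vertex $x_F(i)$ can be found by polynomial-time linear programming. A call makes at most $4m$ bisections, each with $O(\log T)$ evaluations. The recursion has depth at most $m$, and consecutive subcalls are separated by a pivot. So at most $m+1$ calls begin between two pivots. □

**Remark.** The dual bounds of the DIPS method are also retained. At the $l$th pivot, let $y^l$ minimize $b^Ty$ subject to $A^Ty\ge c+r^{(l)}d$. Since $d>0$, this is an interior point of the dual region. Its value $\max_{x\in X}(c+r^{(l)}d)^Tx$ decreases strictly with $l$, and so does the duality gap.

Let $L_k(n)$ be the least number of pivots that suffices, with at most $k$ runs, for every starting vertex of every problem that has at most $n$ variables and satisfies Assumptions 1–3.

**Corollary 8** *For each fixed $k$, the number $L_k(n)$ grows exponentially in $n$, but the rate of growth tends to zero as $k\to\infty$. More precisely, for $k\ge16$,*

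$$\frac1{52k}\ \le\ \liminf_{n\to\infty}\frac{\log_2L_k(n)}n\ \le\ \limsup_{n\to\infty}\frac{\log_2L_k(n)}n\ =\ O\!\left(\frac{(\log\log k)^2}{\log k}\right).$$

*The paths giving the upper bound have the cone property.*

*Proof.* The lower bound is Corollary 5, and it holds for every $k\ge1$. For large $k$, apply Theorem 7(d) with $1/\delta=\Theta(\log k/\log\log k)$, chosen so that $2R\le k$. For bounded $k$, use the fact that a generic run visits at most $2^n$ vertices. □

The two bounds in Corollary 8 do not match, and we do not determine the exact rate. Nor do we claim that the bound in Theorem 7(b) is best possible for paths with the cone property or for paths without parallel edges.

## References

[1] Black, A.E. (2024), "Exponential lower bounds for many pivot rules for the simplex method," arXiv:2403.04886.

[2] Black, A.E., and Xue, L. (2026), "Any proof of polynomial Hirsch must be completely incoherent," arXiv:2607.11628.

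[3] Corrádi, K. (1969), "Problem at Schweitzer competition," *Matematikai Lapok 20*: 159–162.

[4] Dadush, D., and Hähnle, N. (2016), "On the shadow simplex method for curved polyhedra," *Discrete and Computational Geometry 56*: 882–909.

[5] Ewald, G. (1996), *Combinatorial Convexity and Algebraic Geometry*, Springer.

[6] Gass, S., and Saaty, T. (1955), "The computational algorithm for the parametric objective function," *Naval Research Logistics Quarterly 2*: 39–45.

[7] Goldfarb, D. (1983), "Worst case complexity of the shadow vertex simplex algorithm," Technical Report, Columbia University.

[8] Kalai, G. (1992), "Upper bounds for the diameter and height of graphs of convex polyhedra," *Discrete and Computational Geometry 8*: 363–372.

[9] Kalai, G., and Kleitman, D.J. (1992), "A quasi-polynomial bound for the diameter of graphs of polyhedra," *Bulletin of the American Mathematical Society 26*: 315–316.

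[10] Klee, V., and Minty, G.J. (1972), "How good is the simplex algorithm?" in *Inequalities III*, Academic Press, 159–175.

[11] Murty, K.G. (1980), "Computational complexity of parametric linear programming," *Mathematical Programming 19*: 213–219.

[12] Schrijver, A. (1986), *Theory of Linear and Integer Programming*, Wiley.

[13] Tamura, A., Takehara, H., Fukuda, K., Fujishige, S., and Kojima, M. (1987), "A Dual Interior Primal Simplex Method for Linear Programming," Report No. 344, October 1987.
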